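# Dissociation Bounds with Optimal Exponents for Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation gives fast upper and lower bounds on a weighted model count $Z$, but no guarantee on the gap between them. We determine how close polynomial-time bounds can be on the logarithmic scale. For every weighted 2-CNF, a deterministic oblivious scheme computes a number $U$ with $U^2\le Z\le U$, whatever the graph, signs and weights. More generally, we assign to every finite Boolean constraint language a threshold $c\in\{1,2,3,\dots,\infty\}$. If $c$ is finite, bounds $U^{c+\varepsilon}\le Z\le U$ can be computed in randomized polynomial time. Every exponent below $c$ is NP-hard, assuming the Unique Games Conjecture. The guarantees contain no additive error.

## 1 INTRODUCTION

Many inference tasks reduce to *weighted model counting* (WMC), which asks for the probability $Z$ that independent random variables satisfy a formula. The problem is #P-hard, so one often settles for bounds. Mini-buckets (Dechter and Rish, 2003) and dissociation (Gatterbauer and Suciu, 2014) obtain them by splitting variables until the formula is easy. Chou, Gatterbauer and Gogate (2018) extended dissociation to non-monotone weighted 2-CNFs, which encode all pairwise binary graphical models. They assessed the quality of their bounds by experiment. This leaves open what quality an efficient scheme can guarantee.

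The ratio of the bounds cannot be kept small: even for monotone 2-CNFs, approximating $Z$ within $2^{n^{1-\varepsilon}}$ is NP-hard (Roth, 1996). We therefore study the ratio of their logarithms, and seek the least $c$ for which one can compute $U$ with $U^c\le Z\le U$.

Existing guarantees do not answer this question. Correlation decay needs weak interactions (Weitz, 2006). The ratio known for tree-reweighted bounds, in a different normalization, grows with the density of the graph (Cosson and Shah, 2021). Liu and Yin (2026) estimate log-supermodular partition functions with additive error $\varepsilon n$ in the logarithm, but $\ln(1/Z)$ can be far smaller than $n$. The trichotomy of Dyer et al. (2010) concerns relative error in $Z$, and puts monotone 2-CNFs in the same class as arbitrary formulas. We know of no earlier constant exponent for arbitrarily weighted 2-CNFs.

This paper has four results. (1) An oblivious clause-deletion rule achieves exponent $2$ for all weighted 2-CNFs, whereas classical dissociation needs linear treewidth to achieve any constant. (2) For implications together with positive clauses of width $k$, a deterministic extension achieves $\binom{k}{\lfloor k/2\rfloor}+\varepsilon$. (3) A randomized algorithm achieves $k+\varepsilon$ for the same formulas. (4) Matching lower bounds determine the threshold of every finite Boolean constraint language.

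Several ingredients come from earlier work. Our deletion rule is a counting analogue of the local-ratio method (Bar-Yehuda and Even, 1985; for 2-SAT see Gusfield and Pitt, 1992). On monotone formulas its update is that of assumed density filtering (Boyen and Koller, 1998). Resolution preprocessing and valuation tables follow Chou et al. (2018). The randomized algorithm starts from the sequential variational principle of Hazan and Jaakkola (2012) and its fractional form due to Liu and Yin (2026). Our main addition there is a repair lemma that makes all errors proportional to $\ln(1/Z)$.

## 2 BACKGROUND

### 2.1 WEIGHTED MODEL COUNTING

Let $F$ be a CNF over independent variables $X_1,\dots,X_n$. Variable $X_i$ has distribution $\pi_i$, with $\pi_i(1)=p_i\in[0,1]$ rational. Let $Z$ be the probability that $F$ holds, and put $f=\ln(1/Z)$. We write $\mathrm{KL}$ for relative entropy.

**Definition 1.** (Exponent). *An algorithm has exponent $c\ge1$ if it outputs $U\in[0,1]$ with $U^c\le Z\le U$. A randomized algorithm must succeed with probability at least $3/4$.*

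This is the same as approximating $f$ within a factor $c$.

**Definition 2.** (Hitting formula). *A CNF is $k$-hitting if each clause is a positive clause with at most $k$ literals, an implication $\overline{X_i}\vee X_j$, or a negative unit clause. The dual of a formula is obtained by negating every literal.*

Throughout, $k$ and $\varepsilon$ are constants.

### 2.2 PREPROCESSING

A *prime implicate* of $F$ is a minimal non-tautological clause implied by $F$.

**Definition 3.** (Reduced formula). *A satisfiable formula is reduced if its clauses are exactly its prime implicates, it has no unit clause, all $p_i$ lie in $(0,1)$, and the two variables of a binary clause occur together in no other clause.*

In a reduced formula, every partial assignment that falsifies no clause extends to a model. Otherwise its negation would contain a prime implicate.

**Lemma 4.** (Preprocessing). *Given a 2-CNF or a $k$-hitting formula, one can in polynomial time either find that $Z=0$, or write $Z=AZ'$ with $A\in(0,1]$ and $Z'$ the count of a reduced formula of the same kind.*

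*Proof.* Satisfiability is decidable in polynomial time for both classes. Substitute the variables with $p_i\in\{0,1\}$, and stop if the result is unsatisfiable. Substitute each forced literal, multiplying $A$ by its probability. Merge equivalent literals of probabilities $p,p'$: multiply $A$ by $s=pp'+(1-p)(1-p')$ and give the merged literal probability $pp'/s$. A hitting formula without forced literals is satisfied by the all-ones assignment, so merging introduces no negations there.

Resolution preserves both classes and derives all prime implicates. These therefore belong to the class and can be listed by testing $O(n^{\max(k,2)})$ clauses.

Two binary clauses on the same variables would force a literal or an equivalence. A wider clause is positive. If it contained both variables of a binary clause, it would be subsumed by that clause or could be shortened using it, so it would not be prime. ∎

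If $U^c\le Z'\le U$, then $(AU)^c\le Z\le AU$. We may thus assume that the input is reduced.

## 3 DISSOCIATION FOR 2-CNF

We separate the positive and negative occurrences of a variable only part of the time.

**Definition 5.** (Partial dissociation). *A partially dissociated variable takes values in $\{0,1,*\}$, where $*$ satisfies both of its literals. Its distribution is specified by the probability $p_u$ that each of its literals $u$ is satisfied, subject to $p_u+p_{\bar u}\ge1$. Different variables are independent.*

Ordinary variables have $p_u+p_{\bar u}=1$. We still write $Z$ for the probability that every clause is satisfied.

**Definition 6.** (Transfer). *To transfer a clause $u\vee v$, let $\gamma=1-(1-p_u)(1-p_v)$, delete the clause, and replace $p_u,p_v$ by $p_u/\gamma,\ p_v/\gamma$. The numbers $p_{\bar u},p_{\bar v}$ do not change.*

Since $\max(p_u,p_v)\le\gamma\le1$, a transfer just moves probability onto $*$. It is oblivious, as it reads only the two probabilities in its clause.

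**Example 7.** *Let $F=(X_1\vee X_2)(X_1\vee X_3)(X_2\vee X_3)$ with all $p_i=1/2$, so $Z=1/2$. The first transfer has $\gamma=3/4$ and makes $p_1=p_2=2/3$. The second has $\gamma=5/6$ and makes $p_3=3/5$. The third has $\gamma=13/15$. The product $U=13/24$ satisfies $U^2\le Z\le U$.*

Call a clause set *closed* if every non-tautological resolvent of two of its clauses contains one of its clauses. Reduced formulas are closed.

**Lemma 8.** (Oblivious bounds for a transfer). *Let $C=u\vee v$ belong to a closed clause set in which no other clause contains both variables of $C$. The counts $Z$ and $Z'$ before and after transferring $C$ satisfy*
$$\gamma^2Z'\le Z\le\gamma Z'.$$

*Proof.* Fix values in $\{0,1,*\}$ for all variables outside $C$. If these values falsify a clause, they contribute zero to both counts. Otherwise the clauses other than $C$ reduce to the requirement that all literals in some set $\Lambda\subseteq\{u,\bar u,v,\bar v\}$ be satisfied.

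Suppose $\bar u\in\Lambda$. Then there is a clause $\bar u\vee D$ in which $D$ is falsified. Its resolvent with $C$ is $v\vee D$, which contains a clause of the set. That clause is not falsified by the fixed values, so it contains $v$. Hence $v\in\Lambda$. Likewise $\bar v\in\Lambda$ implies $u\in\Lambda$.

Next, $\Lambda$ contains no complementary pair. Otherwise the two responsible clauses would have a resolvent falsified by the fixed values. It would be non-tautological, because no value falsifies both literals of a variable, and so it would contain a falsified clause of the set.

Table 1 lists the remaining cases. In each, the ratio of the two conditional probabilities is $\gamma$ or $\gamma^2$. Average over the fixed values. ∎

Table 1: Valuation analysis of a transfer.

| $\Lambda$ | Before, with $C$ | After, without $C$ | Ratio |
|---|---|---|---|
| $\emptyset$ | $\gamma$ | $1$ | $\gamma$ |
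| $\{u\}$ | $p_u$ | $p_u/\gamma$ | $\gamma$ |
| $\{v\}$ | $p_v$ | $p_v/\gamma$ | $\gamma$ |
| $\{\bar u,v\}$ | $p_{\bar u}p_v$ | $p_{\bar u}p_v/\gamma$ | $\gamma$ |
| $\{u,\bar v\}$ | $p_up_{\bar v}$ | $p_up_{\bar v}/\gamma$ | $\gamma$ |
| $\{u,v\}$ | $p_up_v$ | $p_up_v/\gamma^2$ | $\gamma^2$ |

To iterate the lemma we must keep the clause set closed. In a reduced formula, write $\bar u<v$ when $u\vee v$ is a clause. This is a strict partial order on literals. The *rank* of $u\vee v$ is the number of literals strictly between $\bar u$ and $v$ in this initial order. Negation reverses the order, so the definition is symmetric in $u,v$.

If $\bar u<m<v$, the interval from $\bar u$ to $v$ strictly contains both subintervals. Thus a non-tautological resolvent of two binary clauses has larger rank than either of them.

**Algorithm 1:** Transfer bounds for a weighted 2-CNF

1. Apply Lemma 4. Return $0$ if $Z=0$; otherwise set $U=A$.
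2. Sort the clauses by increasing rank.
3. Transfer each clause in turn, multiplying $U$ by its $\gamma$.
4. Return $U$.

**Theorem 9.** (Exponent 2). *For every weighted 2-CNF, Algorithm 1 returns $U$ with*
$$U^2\le Z\le U.$$
*It uses $O(n^3)$ arithmetic operations. The same guarantee holds with polynomially many bit operations.*

*Proof.* A resolvent is deleted after both of its parents, so the clause set stays closed and Lemma 8 applies at every step. The final, empty formula has count $1$. Multiplying the inequalities gives the bounds. Preprocessing and ranks follow from the transitive closure of the implication graph in $O(n^3)$ operations.

For the bit complexity, use the odds $\lambda_u=(1-p_u)/p_u$. A transfer becomes
$$\lambda_u'=\frac{\lambda_u}{1+\lambda_v},\qquad \lambda_v'=\frac{\lambda_v}{1+\lambda_u},\qquad \frac1\gamma=1+\frac{\lambda_u\lambda_v}{1+\lambda_u+\lambda_v}.$$
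All odds stay within $2^{\pm\mathrm{poly}}$, where the polynomial is in the input size. Each step at most doubles the error in their logarithms, apart from rounding. So $\ln U$ can be computed to any precision $2^{-\mathrm{poly}}$.

If there is no transfer, $U=A$ is exact. Otherwise the last transfer always has $\Lambda=\emptyset$, so $Z\ge U^2/\gamma_{\rm last}$, and $\ln(1/\gamma_{\rm last})\ge2^{-\mathrm{poly}}$. It suffices to output any number in $[U,\,U/\sqrt{\gamma_{\rm last}}]$. ∎

A formula of distinct positive binary clauses is already closed. For it, one pass in any order suffices.

### 3.1 COMPARISON WITH CLASSICAL DISSOCIATION

For positive clauses, the classical oblivious upper bound distributes the occurrences of $X_i$ among independent copies with $\prod_jp_{i;j}\ge p_i$ (Gatterbauer and Suciu, 2014; Chou et al., 2018). No choice of copies and probabilities matches Theorem 9 at small treewidth.

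**Proposition 10.** *Let $F=\bigwedge_{i,j\le n}(X_i\vee Y_j)$ with all probabilities $p=1-1/n$. Then $Z\le2/e$, but every such dissociation of treewidth $t$ has count at least $1-2t/(n-1)$.*

*Proof.* One side must be entirely true, so $Z\le2p^n\le2/e$. Each copy is false with probability at most $1/n$. Over the copies of one variable, these probabilities sum to at most $\ln(1/p)\le1/(n-1)$. A graph of treewidth $t$ has an orientation with out-degrees at most $t$. By the union bound, some clause fails with probability at most $2n\cdot\frac1{n-1}\cdot\frac tn$. ∎

## 4 BOUNDS FOR WIDER CLAUSES

### 4.1 A DETERMINISTIC SCHEME

Wider clauses can share several variables. We handle this by transferring probability to every subset of a clause.

**Theorem 11.** (Deterministic bounds). *For $k\ge2$, weighted $k$-hitting formulas admit a deterministic polynomial-time algorithm with exponent $W+\varepsilon$, where $W=\binom{k}{\lfloor k/2\rfloor}$.*

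*Proof.* First transfer all implications, by increasing rank. The set stays closed: resolvents of two implications are handled as before, and all other resolvents are positive and contain an undeleted positive clause. This stage has exponent $2\le W$. It can be run at precision $2^{-\mathrm{poly}}$, which suffices because $f\ge2^{-\mathrm{poly}}$ whenever there is a clause.

Only positive clauses remain. Fix a small rational $\eta>0$. Write each variable as a conjunction of polynomially many independent variables, each false with probability at most $\eta$, and distribute. The count and the width are unchanged.

Regard clauses as sets. For each nonempty subset $S$ of a clause, take an independent variable $X_S$ that is false with probability $q_S$. Singletons are the existing variables, and initially $q_S=1$ for $|S|\ge2$. Call $S$ *live* if $X_T$ is false for all nonempty $T\subseteq S$. This has probability $Q(S)=\prod_{\emptyset\ne T\subseteq S}q_T$. The formula says that no clause is live.

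Process the clauses in turn, skipping those with $Q(C)=0$. For each nonempty $S\subseteq C$, multiply $q_S$ by $1-\kappa_S$, where $\kappa_C=1$ and
$$(1-\eta)\,Q(C)/Q(S)\le\kappa_S\le Q(C)/Q(S).$$
Equivalently, each $X_S$ is independently switched to true with probability $\kappa_S$. Afterwards $C$ is never live, so the final count is $1$.

To analyze one step, fix all $X_T$ with $T\not\subseteq C$. Either the formula is false, or it says that no member of some nonempty antichain $\mathcal B$ of nonempty subsets of $C$ is live. In the latter case let $g,g'$ be its probabilities before and after the step. Then $(1-\eta)^k\le g\le1$, and $|\mathcal B|\le W$ by Sperner's theorem.

For the formula to change from false to true, some live $S\in\mathcal B$ must have a subset $T$ switched. Since $Q(S)/Q(T)\le\eta^{|S\setminus T|}$,
$$g'-g\le\sum_{S\in\mathcal B}Q(S)\sum_{\emptyset\ne T\subseteq S}\kappa_T\le W(1+\eta)^kQ(C).$$
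Conversely, fix $S\in\mathcal B$. The formula changes from false to true if $S$ is live, all singletons in $C\setminus S$ are true, and $X_S$ is switched. Hence $g'-g\ge(1-\eta)^kQ(C)$.

Put $\alpha=(1-\eta)^k$ and $\beta=W(1+\eta)^k/\alpha$. Averaging gives
$$1+\alpha Q(C)\le Z'/Z\le1+\beta Q(C)\le(1+\alpha Q(C))^{\beta/\alpha}.$$
So the product of the factors $1/(1+\alpha Q(C))$ has exponent $\beta/\alpha$, which tends to $W$ as $\eta\to0$.

Finally, $\kappa_S\le\eta$ for $S\ne C$, so all nonzero probabilities stay above $2^{-\mathrm{poly}}$. Choosing each $\kappa_S$ with constantly many significant bits keeps all numbers of polynomial length. ∎

For $k=3$ the exponent is $3+\varepsilon$. The rest of this section reaches $k+\varepsilon$ for every $k\ge1$. Fix a reduced $k$-hitting formula $F$, and put $K=\max(k,2)$.

### 4.2 REPAIRING ASSIGNMENTS

We first show that slight partial dissociation changes $f$ by a small relative amount. Let $\sigma_i=p_i(1-p_i)$. For $0\le\eta<1$ define
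$$\pi_i^\eta(b)=\pi_i(b)-\eta\sigma_i\quad(b=0,1),\qquad\pi_i^\eta(*)=2\eta\sigma_i.$$
Let $Z(\eta)=e^{-f(\eta)}$ be the resulting count, and let $\mu^\eta$ be $\pi^\eta$ conditioned on $F$.

In a satisfying assignment, a value $b\in\{0,1\}$ is *blocked at $i$* if resetting coordinate $i$ to $b$ falsifies a clause. Since $F$ is reduced, at most one value is blocked at each $i$. Define
$$B(\eta)=\sum_{i,b}\pi_i(b)\,\mu^\eta(b\text{ is blocked at }i).$$

**Lemma 12.** (Stability). *$(1-\eta)B(\eta)\le Kf(\eta)$ and $f(\eta)\ge(1-\eta)^Kf$.*

*Proof.* The first inequality uses the random-order argument of Paturi et al. (1999). Expand $f(\eta)=\mathrm{KL}(\mu^\eta\|\pi^\eta)$ by the chain rule along a uniformly random order. If the coordinates before $i$ already block $b$, the conditional divergence at $i$ is at least
$$-\ln(1-\pi_i^\eta(b))\ge(1-\eta)\pi_i(b).$$
If $b$ is blocked at $i$ in the full assignment, then $i$ comes last in a blocking clause with probability at least $1/K$. Summing proves the inequality.

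Next differentiate $Z(\eta)$ one factor at a time. An assignment $y_{-i}$ to the other coordinates contributes $\sigma_i\pi^\eta(y_{-i})$ if it falsifies no clause and blocks a value $b$ at $i$. Otherwise it contributes zero. In the first case,
$$\mu^\eta(y_{-i})\ge\pi^\eta(y_{-i})\,\pi_i(1-b)/Z(\eta).$$
Therefore $-f'(\eta)\le B(\eta)\le Kf(\eta)/(1-\eta)$, and $(1-\eta)^{-K}f(\eta)$ is nondecreasing. ∎

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,1)$. With $\operatorname{logit}s=\ln\frac{s}{1-s}$, put
$$x_i=\mathbf 1\{\xi_i\le p_i\},\qquad w_i=|\operatorname{logit}\xi_i-\operatorname{logit}p_i|.$$
We view $w_i$ as the price of changing the default value $x_i$. A random vector is *adapted* if its $i$th coordinate is a function of $\xi_1,\dots,\xi_i$. For adapted $Y\in\{0,1\}^n$, let $r_i$ be the law of $Y_i$ given $\xi_{<i}$. Then
$$\mathbb E\big[w_i|Y_i-x_i|\ \big|\ \xi_{<i}\big]\ge\mathrm{KL}(r_i\|\pi_i),\tag{1}$$
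with equality when $Y_i=\mathbf 1\{\xi_i\le r_i(1)\}$. Indeed, the integrand equals $(\operatorname{logit}\xi_i-\operatorname{logit}p_i)(Y_i-x_i)$. Its first factor increases in $\xi_i$, so the threshold rule minimizes the expectation. The minimum is $\int_{p_i}^{r_i(1)}(\operatorname{logit}s-\operatorname{logit}p_i)\,ds=\mathrm{KL}(r_i\|\pi_i)$.

This is the sequential variational principle mentioned in the introduction. The next lemma lets $Y$ violate $F$, provided it can be repaired cheaply in hindsight.

**Lemma 13.** (Repair). *Let $Y\in\{0,1\}^n$ be adapted, and let $Y'$ be a model of $F$ depending arbitrarily on $\xi$. Put $R=\{i:Y_i\ne Y_i'\}$ and*
$$D=\mathbb E\sum_iw_i|Y_i-x_i|,\qquad d=\mathbb E\sum_{i\in R}(1+w_i).$$
*For $0<\eta\le1/4$,*
$$(1-\eta)^Kf\le D+d\ln(2/\eta)+\sqrt{2Dd}.$$

*Proof.* Put $\rho_i=\pi_i(Y_i)/r_i(Y_i)$ and $\ell_i=\max(\ln\rho_i,0)$. Given $\xi$, form $\hat Y$ by independently replacing each $Y_i$ with $*$ with probability
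$$\kappa_i=(\eta/2)\,e^{-2w_i-\ell_i}.$$

The density of $\operatorname{logit}\xi_i$ equals $\sigma_i$ at $\operatorname{logit}p_i$, and its logarithm is 1-Lipschitz. Hence $\mathbb Ee^{-2w_i}\le\sigma_i\int e^{-|s|}ds=2\sigma_i$.

Condition on the past, meaning $\xi_{<i}$ and $\hat Y_{<i}$. For each $b$ with $r_i(b)>0$,
$$\mathbb E[\rho_i\mathbf 1\{Y_i=b\}\mid\text{past}]=\pi_i(b),\qquad\mathbb E[\rho_i\kappa_i\mathbf 1\{Y_i=b\}\mid\text{past}]\le\eta\sigma_i,$$
where we used $\rho_ie^{-\ell_i}\le1$. Consequently
$$\mathbb E[\rho_i\,h(\hat Y_i)\mid\text{past}]\le\mathbb E_{\pi_i^\eta}h$$
for every $h\ge0$ with $h(*)\ge\max(h(0),h(1))$. The indicator of $F$ has this property in each coordinate, and so do its partial averages. Applying the inequality for $i=n,\dots,1$ gives
$$Z(\eta)\ge\mathbb E\Big[\mathbf 1\{\hat Y\text{ satisfies }F\}\prod_i\rho_i\Big]\ge\mathbb E\Big[\prod_i\rho_i\prod_{i\in R}\kappa_i\Big].$$
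The second inequality holds because $\hat Y$ satisfies $F$ whenever all of $R$ is replaced by $*$. By Jensen's inequality, (1), and $\ln(2/\eta)\ge2$,
$$f(\eta)\le D+d\ln(2/\eta)+\mathbb E\sum_{i\in R}\ell_i.$$

To bound the last term, write $\mathrm{KL}(r_i\|\pi_i)=\sum_b\pi_i(b)\,\varphi(r_i(b)/\pi_i(b))$ with $\varphi(t)=t\ln t-t+1\ge0$. For $s\ge0$ we have $\varphi(e^{-s})\ge e^{-s}s^2/2$. Thus $\mathbb E\sum_i\ell_i^2\le2D$, and Cauchy–Schwarz bounds the last term by $\sqrt{2Dd}$. Lemma 12 finishes the proof. ∎

### 4.3 REACHING EXPONENT $k+\varepsilon$

Fix a small rational $0<\delta\le1/(4k)$ and put $L=2\delta^{-8}$. Constants in $O(\delta)$ depend only on $k$. Round the prices to $a_i=\delta(\lfloor w_i/\delta\rfloor+1)$, so that
$$\max(w_i,\delta)\le a_i\le w_i+\delta,\qquad1+w_i\le2a_i/\delta.$$

Let $P\subseteq[0,1]^n$ be the polytope given by $y_i\le y_j$ for each implication $\overline{X_i}\vee X_j$, and $\sum_{i\in C}y_i\ge1$ for each positive clause $C$. For each $\xi$, let $\Pi$ be the projection onto $P$ in the norm $(\sum_ia_iy_i^2)^{1/2}$. For a random vector $y$, define
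$$\|y\|^2=\mathbb E\sum_ia_iy_i^2,\qquad\operatorname{cost}(y)=\mathbb E\sum_ia_i|y_i-x_i|,$$
$$G(y)=\operatorname{cost}(y)+\tfrac L2\|y-\Pi y\|^2.$$

**Lemma 14.** (Rounding). *Every adapted $y\in[0,1]^n$ satisfies $f\le(k+O(\delta))\,G(y)$.*

*Proof.* We use threshold rounding, as for the corresponding optimization problems (Khanna et al., 2001). Write $y'=\Pi y$ and $G=G(y)$. Choose $\theta$ uniformly in $[\delta,1/k-\delta]$, with density $h=k/(1-2k\delta)$. Set
$$Y_i=\mathbf 1\{y_i>\theta\},\qquad Y_i'=\mathbf 1\{y_i'>\theta\}.$$
For each $\theta$, the vector $Y$ is adapted and $Y'$ is a model. Let $D,d$ be as in Lemma 13. We have $Y_i\ne x_i$ with probability at most $h|y_i-x_i|$, so $\mathbb E_\theta D\le hG$.

Similarly, $Y_i\ne Y_i'$ has probability at most $h|y_i-y_i'|$. Since $|\theta-x_i|\ge\delta$, this event is impossible unless $|y_i-x_i|+|y_i-y_i'|\ge\delta$. Therefore
$$\mathbb E_\theta d\le\frac{2h}{\delta^2}\,\mathbb E\sum_ia_i|y_i-y_i'|\big(|y_i-x_i|+|y_i-y_i'|\big)\le\frac{2h}{\delta^2}\|y-y'\|\big(\|y-x\|+\|y-y'\|\big).$$
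Now $\|y-x\|^2\le\operatorname{cost}(y)\le G$ and $\|y-y'\|^2\le\delta^8G$. So $\mathbb E_\theta d\le4h\delta^2G$.

Apply Lemma 13 with $\eta=\delta$, and average over $\theta$ using Cauchy–Schwarz:
$$(1-\delta)^Kf\le hG\big(1+4\delta^2\ln(2/\delta)+\sqrt8\,\delta\big).\qquad∎$$

To find an adapted vector with small $G$, we alternate projection and conditional expectation, in the spirit of Rockafellar and Wets (1991). Start from $y^0=x$. Obtain $y_i^{t+1}$ by moving
$$\mathbb E\big[(\Pi y^t)_i\mid\xi_{\le i}\big]\tag{2}$$
a distance $1/L$ toward $x_i$, stopping at $x_i$ if it is reached. The convergence argument is the standard one for proximal gradient methods (Beck and Teboulle, 2009). Lemma 12 turns it into a relative error bound.

**Lemma 15.** (Constantly many rounds). *For $\tau=\lceil L/\delta\rceil$, we have $G(y^\tau)\le(1+O(\delta))f$.*

*Proof.* Let $Y^*$ sample $\mu^0$ sequentially: $Y_i^*=\mathbf 1\{\xi_i\le r_i(1)\}$, where $r_i$ is the conditional law under $\mu^0$ given $Y^*_{<i}$. It is adapted and lies in $P$. By (1) and the chain rule, $\mathbb E\sum_iw_i|Y_i^*-x_i|=f$.

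Given all other coordinates, the $\mu^0$-probability that $X_i=1$ differs from $p_i$ by $\pi_i(b)$ if $b$ is blocked at $i$. If no value is blocked, it equals $p_i$. The number $r_i(1)$ is a conditional average of this probability. By Lemma 12,
$$\mathbb E\sum_i|Y_i^*-x_i|=\mathbb E\sum_i|r_i(1)-p_i|\le B(0)\le Kf.$$
Hence
$$\operatorname{cost}(Y^*)=\|Y^*-x\|^2\le(1+K\delta)f.\tag{3}$$

Since $a_i$ and $x_i$ are functions of $\xi_i$, coordinatewise minimization shows that $y^{t+1}$ minimizes
$$H_t(y)=\operatorname{cost}(y)+\tfrac L2\|y-\Pi y^t\|^2$$
over adapted $y\in[0,1]^n$. We have $G\le H_t$ with equality at $y^t$, so $G(y^t)$ is nonincreasing. By strong convexity,
$$G(y^{t+1})\le H_t(y^{t+1})\le H_t(Y^*)-\tfrac L2\|Y^*-y^{t+1}\|^2.$$
Also $\|Y^*-\Pi y^t\|\le\|Y^*-y^t\|$, because $Y^*\in P$. Thus
$$G(y^{t+1})\le\operatorname{cost}(Y^*)+\tfrac L2\big(\|Y^*-y^t\|^2-\|Y^*-y^{t+1}\|^2\big).$$
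Summing over $t<\tau$ and using (3) gives $G(y^\tau)\le(1+\frac L{2\tau})(1+K\delta)f$. ∎

**Theorem 16.** (Exponent $k+\varepsilon$). *For every $k\ge1$ and $\varepsilon>0$, weighted $k$-hitting formulas admit a randomized polynomial-time algorithm with exponent $k+\varepsilon$.*

*Proof.* The negation of $F$ is a DNF, so $1-Z$ can be estimated with relative error $\delta$ in randomized polynomial time (Karp et al., 1989). If the estimate is at most $1/2$, it determines $f$ with relative error $O(\delta)$. Otherwise $f\ge1/3$. By Lemmas 14 and 15, it then suffices to estimate $G(y^\tau)$ with additive error $\delta$.

We evaluate the iterates by nested sampling, an approach also used in multistage stochastic programming (Zhang and Jaillet, 2025). Let $s\ge n$ be the input size, padded to be large. Each $y^t$ depends only on the independent discrete pairs $(x_i,a_i)$. A pair can be sampled within total variation $e^{-s}$ in polynomial time, and $a_i\le2s+1$ except with probability $O(e^{-s})$. For such prices, $\Pi$ is a rational convex quadratic program solvable in polynomial time. It is nonexpansive in the weighted norm, so its Lipschitz constant in the maximum norm is at most $J=\sqrt{n(2s+1)/\delta}$.

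To evaluate $y^{t+1}$ on given pairs, do the following for each $i$. Keep the first $i$ pairs and draw $N$ independent completions. Recursively evaluate $y^t$ on each completion and apply $\Pi$. Use the average of the $i$th coordinates in place of (2).

Take $N=\lceil s/\alpha^2\rceil$. By Hoeffding's inequality, each average of exact values is within $\alpha$ of its mean, except with probability $2e^{-2s}$. Outside the exceptional events, the evaluation errors satisfy $e_0=0$ and $e_{t+1}\le\alpha+Je_t$. Hence $e_\tau\le\tau J^\tau\alpha$.

Because $\tau$ is constant, an inverse-polynomial $\alpha$ gives any desired inverse-polynomial accuracy. The number of calls, $O((nN)^\tau)$, is polynomial, so a union bound covers all exceptional events.

Finally, $G(y^\tau)$ is the mean of a quantity between $0$ and $(1+L)\sum_ia_i$, which has polynomial variance. For the prices above, this quantity has a polynomial Lipschitz constant as a function of $y^\tau$. Polynomially many evaluations therefore estimate its mean within $\delta$ with high probability. ∎

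## 5 CHARACTERIZING THE OPTIMAL EXPONENT

Let $\Gamma$ be a finite set of Boolean relations. In $\mathrm{WMC}(\Gamma)$ the formula is a conjunction of constraints from $\Gamma$, and the $p_i\in[0,1]$ are arbitrary rationals. Define $c(\Gamma)$ by the first applicable row of Table 2.

Table 2: Thresholds for Boolean constraint languages.

| All relations of $\Gamma$ can be written as | $c(\Gamma)$ | Algorithm |
|---|---|---|
| conjunctions of unit clauses, equalities and disequalities | $1$ | Lemma 4 (exact) |
| conjunctions of unit clauses and implications | $1$ | Theorem 16 |
| 2-CNFs | $2$ | Theorem 9 |
| $k$-hitting formulas, or all as their duals, with $k$ least | $k$ | Theorem 16 |
| none of the above | $\infty$ | none |

Say that $\Gamma$ *defines* a relation if the relation can be built from $\Gamma$, unit clauses and equality by conjunction and existential quantification. We use the following consequence of Post's lattice (Post, 1941) and the clausal descriptions of its co-clones (Creignou et al., 2008).

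- If $2\le c(\Gamma)=k<\infty$, then $\Gamma$ defines $X_1\vee\dots\vee X_k$ or its dual.
- If $c(\Gamma)=\infty$, then $\Gamma$ defines $\overline{X_1}\vee X_2\vee X_3$, its dual, or $X_1\oplus X_2\oplus X_3=0$.

**Theorem 17.** (Classification). *Let $c=c(\Gamma)$.*

1. *If $c<\infty$, then $\mathrm{WMC}(\Gamma)$ has a randomized polynomial-time algorithm with exponent $c+\varepsilon$ for every $\varepsilon>0$. It has a deterministic one with exponent $2$ if $c\le2$, and $\binom c{\lfloor c/2\rfloor}+\varepsilon$ otherwise.*
2. *If $2\le c<\infty$, every exponent below $c$ is NP-hard, assuming the Unique Games Conjecture.*
3. *If $c=\infty$, every constant exponent is NP-hard.*

*Proof.* Part 1 follows from Theorems 9, 11 and 16, after complementing all variables if necessary. In the first row of Table 2, preprocessing removes every clause.

For the lower bounds, suppose $\mathrm{WMC}(\Gamma)$ has exponent $c'$. We may also allow equalities and unit clauses. Equal variables are merged as in Lemma 4. A variable fixed by a unit clause is given probability $0$ or $1$, and the probability of its fixed value goes into the factor $A$.

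Consider minimizing a sum of nonnegative, polynomially bounded integer costs $m_i$ over the true variables, subject to relations that $\Gamma$ defines. The dual problem is symmetric. Expand the definitions, giving auxiliary variables cost zero, and let $N$ be the resulting number of variables. Set $p_i/(1-p_i)=2^{-Mm_i}$. An assignment of cost $m$ then has probability between $2^{-N-Mm}$ and $2^{-Mm}$. Therefore
$$\big|\log_2(1/Z)-M\cdot\mathrm{OPT}\big|\le N.$$
With $M=\lceil N/\varepsilon\rceil$, we approximate any nonzero optimum within a factor $c'(1+O(\varepsilon))$.

Positive clauses of width $k$ express vertex cover in $k$-uniform hypergraphs. Under the Unique Games Conjecture, this is NP-hard to approximate within any factor below $k$ (Khot and Regev, 2008). This proves part 2.

Chains of $\overline{X_1}\vee X_2\vee X_3$, with unit clauses, define positive clauses of every width and hence express set cover. The parity relation with unit clauses defines every linear system over $\mathbb F_2$ and hence expresses the nearest codeword problem. Both problems are NP-hard to approximate within every constant (Dinur and Steurer, 2014; Arora et al., 1997). This proves part 3. ∎

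In particular, Theorem 9 is optimal under the conjecture even for unweighted monotone 2-CNFs. To see this, replace each vertex of a vertex cover instance by a conjunction of $M$ fair variables. A proof of the conjecture has recently been announced (OpenAI, 2026), and it would make part 2 unconditional.

## 6 CONCLUSION AND FUTURE WORK

Partial dissociation confines the count of every weighted 2-CNF between a computable number and its square. Together with the repair lemma and the lower bounds, it also determines the approximation threshold of $\ln(1/Z)$ for every finite Boolean constraint language.

Algorithm 1 is simple enough to implement, although we have not tested it. The algorithm of Theorem 16 is randomized and not oblivious, and the degree of its running time grows quickly as $\varepsilon$ decreases. We have not shown that the threshold can be approached deterministically for implications or for $k\ge4$. Another question is whether the running time can be made polynomial in $1/\varepsilon$.

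## References

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2).

Bar-Yehuda, R. and Even, S. (1985). A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1).

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In *UAI*.

Chou, L., Gatterbauer, W., and Gogate, V. (2018). Dissociation-based oblivious bounds for weighted model counting. In *UAI*.

Cosson, R. and Shah, D. (2021). Quantifying variational approximation for the log-partition function. In *COLT*.

Creignou, N., Kolaitis, P., and Zanuttini, B. (2008). Structure identification of Boolean relations and plain bases for co-clones. *J. Comput. Syst. Sci.*, 74(7).

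Dechter, R. and Rish, I. (2003). Mini-buckets: A general scheme for bounded inference. *J. ACM*, 50(2).

Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. In *STOC*.

Dyer, M., Goldberg, L. A., and Jerrum, M. (2010). An approximation trichotomy for Boolean #CSP. *J. Comput. Syst. Sci.*, 76(3–4).

Gatterbauer, W. and Suciu, D. (2014). Oblivious bounds on the probability of Boolean functions. *ACM Trans. Database Syst.*, 39(1).

Gusfield, D. and Pitt, L. (1992). A bounded approximation for the minimum cost 2-SAT problem. *Algorithmica*, 8.

Hazan, T. and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. In *ICML*.

Karp, R., Luby, M., and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10(3).

Khanna, S., Sudan, M., Trevisan, L., and Williamson, D. (2001). The approximability of constraint satisfaction problems. *SIAM J. Comput.*, 30(6).

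Khot, S. and Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 74(3).

Liu, J. and Yin, Y. (2026). Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Paturi, R., Pudlák, P., and Zane, F. (1999). Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*

Post, E. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Rockafellar, R. T. and Wets, R. J.-B. (1991). Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 16(1).

Roth, D. (1996). On the hardness of approximate reasoning. *Artificial Intelligence*, 82.

Weitz, D. (2006). Counting independent sets up to the tree threshold. In *STOC*.

Zhang, J. and Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint.
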